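# Optimal Placement of Energy Storage in Distribution Networks with Line Limits, Site Caps and Synchronized Loads

Claude

*Autonomous unpublished manuscript*

*Abstract*—Tang and Low showed that loss-minimizing storage occupies the downstream part of a radial network when all loads share one shape. For single-peak shapes, they also showed that its scaled capacity grows towards the leaves. We keep their linearized power flow and ideal storage, and add time-independent limits on real line flows, convex line costs, caps on the capacity at each bus, and different load shapes. If the loads rise and fall together once per period, every bus with a positive cap downstream of a storage bus receives storage. Without caps, the scaled capacity drops by at most $5\epsilon T$ along any downstream path, where $\epsilon$ is the mismatch between shapes and $T$ is the period. For a common piecewise strictly monotone shape with any number of peaks, we determine exactly when this structure survives all line limits. For every such shape with two peaks of different heights, one line limit can destroy it.

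*Index Terms*—Energy storage, radial networks, line flow constraints, monotonicity

## I. INTRODUCTION

Storage lowers losses and relieves congested lines, and both effects depend on where it is installed. Several works study this dependence analytically. For generation cost under DC power flow with line limits, [3] shows that generator-only buses attached by a single line need no storage; [4] expresses the marginal value of a first unit of storage through the variation of nodal prices; [5] gives conditions under which the value of a placement is submodular; [6] locates a single battery of unlimited size.

The closest work is that of Tang and Low, for feeders [2] and for continuous trees [1]. They assume a common load shape and impose neither line limits nor site caps. Theorem 1 of [1] gives a *threshold* on each path from the substation, with no storage before it and storage almost everywhere after it. For single-peak shapes it also gives *monotonicity* of the capacity divided by the load scale. Line limits, site caps and more general loads are left open in [1, Section VI].

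This paper addresses these three questions. Our contributions are as follows.

First, on finite radial networks we prove the threshold property for synchronized loads of different shapes under arbitrary caps. With one peak per period, arbitrary convex line costs and line limits are allowed; with quadratic losses alone, any number of peaks is allowed. For one peak we also prove a quantitative form of monotonicity, whose error does not depend on the network.

Second, we characterize the common shapes for which these properties hold under all line limits. This shows that the restriction on the number of peaks cannot simply be dropped.

Third, we recover the single-peak case of [1, Theorem 1] on continuous trees with line limits. The existence and regularity of an optimal solution, which [1] assumes, are not assumed here.

Section II gives the model, Sections III and IV the results, and Section V two examples. Section VI concludes, and the appendices contain the proofs.

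## II. PROBLEM FORMULATION

### A. Network and Storage Model

The network is a tree with substation $0$ and buses $1,\dots,n$. Line $k$ joins bus $k$ to its parent $\hat k$. We write $j\succ i$ if $j$ is a strict descendant of $i$. Time runs over a circle $\mathbb T$ of length $T$, and unmarked integrals are over $\mathbb T$. We use $\phi^\pm=\max\{\pm\phi,0\}$ and $\operatorname{osc}\phi=\sup\phi-\inf\phi$.

Bus $k$ has load $d_k(t)$, with mean $\bar d_k$, and a device with state of charge $b_k(t)$. The discharge rate $u_k=-\dot b_k\in L^2(\mathbb T)$ has mean zero. The capacity it requires is
$$\operatorname{cap}(u_k)=\operatorname{osc}b_k=\max_{t_1,t_2}\int_{t_1}^{t_2}u_k .$$
In the linearized DistFlow model [7], the net loads and the flows away from the substation are
$$y_k=d_k-u_k,\qquad P_k=\sum_{j\succeq k}y_j. \tag{1}$$

### B. Load Profiles

Fix instants $t_1^{\min},t_1^{\max},\dots,t_M^{\min},t_M^{\max}$ in cyclic order. A function is *in phase* if it is nondecreasing from each $t_m^{\min}$ to $t_m^{\max}$ and nonincreasing from each $t_m^{\max}$ to $t_{m+1}^{\min}$. The loads are *synchronized with $M$ peaks* if they are all continuous, nonconstant and in phase. Define the linear functional
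$$V(\phi)=\sum_{m=1}^M\big(\phi(t_m^{\max})-\phi(t_m^{\min})\big).$$

Given any scale factors $\alpha_k>0$, the *shape mismatch* is
$$\epsilon=\max_{j,k}\ \operatorname{osc}\Big(\frac{d_j}{\alpha_j}-\frac{d_k}{\alpha_k}\Big).$$
The common-shape model of [1], $d_k=\alpha_kp+\beta_k$ with $\int p=0$, is the case $\epsilon=0$.

### C. Optimal Placement and Sizing

Line $k$ has cost $f_k(P)=w_kP^2+g_k(P)$, where $w_k>0$ and $g_k:\mathbb R\to[0,\infty]$ is convex and lower semicontinuous. Loss minimization is the case $g_k=0$. A limit $|P_k|\le\bar P_k$ is imposed by setting $g_k=\infty$ outside $[-\bar P_k,\bar P_k]$. An apparent power limit has this form when the reactive flow is constant in time.

Given caps $\bar B_k\in[0,\infty]$ and a finite budget $B_{\rm tot}$, let
$$\mathcal B=\Big\{B:\ 0\le B_k\le\bar B_k,\ \sum_kB_k\le B_{\rm tot}\Big\}.$$
The placement problem is
$$\min_u\ F(u)=\sum_k\int f_k(P_k)\qquad\text{s.t.}\quad(\operatorname{cap}u_k)_k\in\mathcal B. \tag{2}$$
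We always assume that its value is finite. It then has a unique solution $u^*$ (Lemma 1), and we put $B_k^*=\operatorname{cap}(u_k^*)$. Bus $k$ is *saturated* if $B_k^*=\bar B_k$. The substation is never saturated.

Suppose there are no caps, and let $B_{\sf m}=\sum_k\operatorname{cap}(d_k-\bar d_k)$. By Jensen's inequality, the flattening schedule $d-\bar d$ is optimal when $B_{\rm tot}\ge B_{\sf m}$. For smaller budgets $\sum_kB_k^*=B_{\rm tot}$, since otherwise a step towards $d-\bar d$ would lower the cost. In that case $B^*$ is the only optimal capacity vector.

## III. MAIN RESULTS FOR RADIAL NETWORKS

### A. Optimal Placement and Sizing

**Theorem 1.** *Let the loads be synchronized with $M$ peaks. Suppose $B_i^*>0$ and $j\succ i$.*

1) *If $M=1$, or if all $g_k=0$, then $u^*$ is continuous, and either $j$ is saturated or $V(u_j^*)\ge V(d_j)$. In particular, $B_j^*>0$ whenever $\bar B_j>0$.*

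2) *If $M=1$ and no neighbor of $i$ is saturated, then*
$$\frac{B_j^*}{\alpha_j}\ \ge\ \min\Big\{\frac{B_i^*}{\alpha_i},\ \min_{k\succ i}\frac{\bar B_k}{\alpha_k}\Big\}-5\epsilon T. \tag{3}$$

3) *Let $M=1$. If there are no caps, or if the network is a line $0-1-\cdots-n$ and $\bar B_k/\alpha_k$ does not depend on $k$, then*
$$\frac{B_j^*}{\alpha_j}\ \ge\ \frac{B_i^*}{\alpha_i}-5\epsilon T. \tag{4}$$

Part 1 is the threshold property. It uses only the timing of the loads, and their shapes may differ by any amount. Its inequality is a counterpart of the identity for the swing of storage power in [1, Theorem 3].

For $\epsilon=0$, inequality (4) is exact monotonicity, whichever lines are congested. For $\epsilon>0$, the error does not accumulate along a path: it is independent of the number of buses, the resistances and the limits. Approximate monotonicity under perturbed shapes was observed numerically in [1, Section V-B]. Inequality (4) proves it for synchronized single-peak loads in the linearized model.

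### B. Load Shapes with Multiple Peaks

Let $p$ be continuous with mean zero, and strictly monotone between consecutive extrema, with $M$ peaks and $M$ valleys. We call $p$ *balanced* if its peaks are positive, its valleys are negative, and for every $z\ge0$:

- all $M$ positive excursions spend the same time above $z$;
- all $M$ negative excursions spend the same time below $-z$.

Every such shape with $M=1$ is balanced.

**Theorem 2.** *Consider loads $d_k=\alpha_kp+\beta_k$ with $\alpha_k>0$, and no caps. The following are equivalent.*

1) *The shape $p$ is balanced.*

2) *For every radial network and all loads of this form, line costs and budgets, $j\succ i$ implies $B_j^*/\alpha_j\ge B_i^*/\alpha_i$.*

3) *In every instance on the line $0-1-2-3$ with quadratic losses and the single limit $|P_3|\le\bar P_3$, if $B_1^*>0$ then $B_2^*>0$.*

Without line limits, the threshold property holds for every such $p$ by Theorem 1. With one limit, it fails for every unbalanced $p$, for instance one whose morning and evening peaks have different heights. In the instance we construct, buses 1 and 3 receive storage and bus 2 receives none.

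## IV. MAIN RESULTS FOR CONTINUOUS TREES

Let $\mathcal N$ be a continuous tree as in [1]. It consists of finitely many segments, joined as a tree and ordered away from the root $0$, which is the initial point of a single segment.

Let $w$ and $\alpha$ be measurable and bounded between positive constants, and let $\bar P:\mathcal N\to[0,\infty]$ be measurable. Let $d(x,t)$ be bounded and measurable. Assume that the profiles $d(x,\cdot)$ are synchronized with one peak, with mismatch at most $\epsilon$ relative to $\alpha$. Consider
$$\begin{aligned}\min_{b,B}\ &\int_{\mathbb T}\int_{\mathcal N}w(x)P^2(x,t)\,dx\,dt\\ \text{s.t. }\ &P(x,t)=\int_{x'\ge x}d(x',t)\,dx'+\partial_t\int_{x'\ge x}b(x',t)\,dx',\\ &|P(x,t)|\le\bar P(x),\quad 0\le b(x,t)\le B(x),\quad \int_{\mathcal N}B\le B_{\rm tot}.\end{aligned}\tag{5}$$
Here $\partial_t$ is a weak derivative, and the pointwise constraints hold almost everywhere. Put $B_{\sf m}=\int_{\mathcal N}\operatorname{cap}(d(x,\cdot)-\bar d(x))\,dx$.

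**Theorem 3.** *Suppose (5) has a finite value and $B_{\rm tot}<B_{\sf m}$.*

1) *An optimal solution exists, and $B^*$ is unique up to a null set.*

2) *For almost every pair $x<x'$,*
$$\frac{B^*(x')}{\alpha(x')}\ge \frac{B^*(x)}{\alpha(x)}-5\epsilon T .$$

3) *If $\epsilon=0$, then for each leaf $\ell$ there is $\xi_\ell\in(0,\ell]$ such that $B^*=0$ almost everywhere on $[0,\xi_\ell]$ and $B^*>0$ almost everywhere on $[\xi_\ell,\ell]$.*

The model of [1] corresponds to $\epsilon=0$ and $\bar P=\infty$. If (5) is feasible and $B_{\rm tot}\ge B_{\sf m}$, flattening is again optimal.

## V. EXAMPLES

Both examples are line networks with $\alpha_k=w_k=1$, $g_k=0$ and a large budget.

### A. The Order of the Error

Let $d_2=\sin(2\pi t/T)$ and $d_1=(1+\epsilon/2)d_2$, with no caps. The mismatch is $\epsilon$. Both loads are flattened, so $B_1^*-B_2^*=\epsilon T/(2\pi)$. The error in (4) is therefore optimal up to its constant.

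### B. A Saturated Neighbor

Let $d_1=d_2=d_3=p$ and $\bar B_1=0$, with no other cap. Minimizing $(p+P_2)^2+P_2^2+P_3^2$ gives $P_2=-p/2$ and $P_3=0$. Hence $B_2^*=\frac32\operatorname{cap}(p)$ exceeds $B_3^*=\operatorname{cap}(p)$. The conditions on caps in parts 2 and 3 of Theorem 1 thus cannot be omitted.

## VI. CONCLUSION

For synchronized single-peak loads on finite radial networks, the threshold structure survives line limits, convex line costs and site caps. Without caps, monotonicity survives up to an error proportional to the shape mismatch. Among common piecewise strictly monotone shapes, exactly the balanced ones keep this structure under all line limits.

Several questions remain open.

1) Voltage limits and time-varying line limits are not covered. The latter include apparent power limits with varying reactive flow.
2) Lossy storage and nonlinear power flow are not covered.
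3) The best constant in (4) lies between $1/(2\pi)$ and $5$.

## APPENDIX A: PRELIMINARY LEMMAS

Call the costs *smooth* if each $g_k$ is finite with a Lipschitz derivative. The Moreau envelopes $g_k^\nu(P)=\min_{P'}\{g_k(P')+\nu(P-P')^2\}$ are convex and smooth, and increase to $g_k$ as $\nu\to\infty$ [8, Chapter 12]. Let $F^\nu$ be the corresponding objective.

**Lemma 1.** *Problem (2) has a unique solution $u^*$. The solutions $u^\nu$ of the smoothed problems converge to it in $L^2$, and their capacities converge to $B^*$.*

*Proof.* The feasible set is closed and convex, and the $F^\nu$ are strongly convex uniformly in $\nu$. So for some $c>0$ and all $\nu'\ge\nu$,
$$c\|u^{\nu'}-u^\nu\|^2\le F^\nu(u^{\nu'})-F^\nu(u^\nu)\le F^{\nu'}(u^{\nu'})-F^\nu(u^\nu).$$
The values $F^\nu(u^\nu)$ increase and are bounded by the value $F^*$ of (2). Thus $u^\nu$ converges to a feasible $u^*$ with $F^\nu(u^*)\le F^*$ for all $\nu$, and monotone convergence gives $F(u^*)\le F^*$. Uniqueness follows from strict convexity. Finally, $\operatorname{cap}$ is continuous on $L^2$. ∎

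*Prices* for a schedule are functions $\pi_k$ with $\pi_0=0$ and $\pi_k-\pi_{\hat k}\in\partial f_k(P_k)$. Write $B_k=\operatorname{cap}(u_k)$ and $\Delta_k=V(\pi_k)$. The next lemma rests on the known principle that price variation measures the value of storage [4].

**Lemma 2.** *Suppose a feasible $u$ has prices that are in phase, $\int\pi_ku_k=B_k\Delta_k$ for all $k$, and $B$ maximizes $\sum_kB_k'\Delta_k$ over $B'\in\mathcal B$. Then $u$ is optimal.*

*Proof.* Let $u'$ be feasible, with $0\le b_k'\le B_k'$ and $B'\in\mathcal B$. Integration by parts gives
$$\int\pi_ku_k'=\int b_k'\,d\pi_k\le B_k'\Delta_k. \tag{6}$$
By convexity and (1), $F(u')\ge F(u)-\sum_k\int\pi_k(u_k'-u_k)\ge F(u)$. ∎

The following cut argument is of the kind used for ripple and monotonicity theorems in network flows [9]. For two instants, write $\delta\phi=\phi(t')-\phi(t)$.

**Lemma 3.** *Let the costs be smooth, and suppose that*
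$$\delta\pi_k\,\delta u_k\ge0\quad\text{for all }k. \tag{7}$$

1) *For all $k$, $|\delta P_k|\le\sum_l|\delta d_l|$.*

2) *If $\delta d\ge0$ at all buses, then $\delta\pi\ge0$ and $\delta u\ge0$ at all buses. If also $\delta\pi_k=0$, then $\delta y_k\le0$, and $\delta P_c\ge0$ for each child $c$ of $k$.*

*Proof.* Since $f_k'$ is strictly increasing, $\delta P_k$ has the sign of $\delta\pi_k-\delta\pi_{\hat k}$. For $\kappa\ge0$, the set $S=\{k:\delta\pi_k>\kappa\}$ excludes the root. On each line of its boundary $\partial S$, the flow into $S$ strictly increases. By conservation and (7),
$$\sum_{k\in\partial S}|\delta P_k|=\sum_{k\in S}\delta y_k\le\sum_{k\in S}\delta d_k. \tag{8}$$
Every line with $\delta P_k\ne0$ lies in such a boundary, possibly after exchanging $t$ and $t'$. This proves part 1.

If $\delta d\ge0$, apply (8) with $\kappa=0$ and the instants exchanged. It forces $S=\emptyset$, so $\delta\pi\ge0$. Where $\delta\pi_k>0$, (7) gives $\delta u_k\ge0$. Where $\delta\pi_k=0$, we have $\delta P_k\le0\le\delta P_c$, so $\delta y_k\le0$ and $\delta u_k\ge\delta d_k\ge0$. ∎

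**Lemma 4.** *For smooth costs and $M=1$, the optimal schedule $u$ and its prices are continuous and in phase. They satisfy the hypotheses of Lemma 2, and (7) holds for all pairs of instants. Moreover $\int u_k^+=\int u_k^-=B_k$, and*
$$u_k(t)>0\Rightarrow\pi_k(t)=\pi_k(t^{\max}),\qquad u_k(t)<0\Rightarrow\pi_k(t)=\pi_k(t^{\min}). \tag{9}$$

*Proof.* Let $u$ minimize $F$ over the closed convex set of mean-zero schedules with $(\int u_k^+)_k\in\mathcal B$. Put $\tilde B_k=\int u_k^+$. By first-order optimality, $u$ maximizes $\sum_k\int\pi_ku_k'$ over this set.

Subject to $\int(u_k')^\pm=B_k'>0$, the supremum of $\int\pi_ku_k'$ is $B_k'(\operatorname{ess\,sup}\pi_k-\operatorname{ess\,inf}\pi_k)$. Hence, almost everywhere, $\pi_k$ equals its essential supremum where $u_k>0$ and its essential infimum where $u_k<0$. This gives (7) for all $t,t'$ outside a null set.

By Lemma 3, $P$ is uniformly continuous outside that set. So $P$, $u$ and $\pi$ have continuous versions, for which these relations hold everywhere. Lemma 3 then shows that $u$ and $\pi$ are in phase. This yields (9) and $\int\pi_ku_k=\tilde B_k\Delta_k$, and shows that $\tilde B$ maximizes $\sum_kB_k'\Delta_k$ over $\mathcal B$.

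Finally, $\{u_k>0\}$ is an arc or is empty, so $\operatorname{cap}(u_k)=\tilde B_k$. By Lemma 2, $u$ solves (2). ∎

## APPENDIX B: PROOF OF THEOREM 1

### A. The Threshold Property

First let $M=1$, with smooth costs. Since $B$ maximizes $\sum_kB_k'\Delta_k$,
$$B_l>0\ \text{ and }\ B_k<\bar B_k\quad\Longrightarrow\quad\Delta_k\le\Delta_l. \tag{10}$$
This is the equalization principle of [1, Theorem 2], adapted to caps.

Next, $V(P_k)$ has the sign of $\Delta_k-\Delta_{\hat k}$, and $y_k$ is $P_k$ minus the flows to the children of $k$. Therefore
$$V(y_k)\le0\ \text{ at local minima of }\Delta,\qquad V(y_k)\ge0\ \text{ at local maxima of }\Delta. \tag{11}$$
Local extrema are weak and refer to neighbors in the tree, with $\Delta_0=0$.

Suppose $B_i>0$, and let $\lambda=\min\{\Delta_l:B_l>0\}\le\Delta_i$. Let $k$ minimize $\Delta$ among the strict descendants of $i$. If $\Delta_k<\lambda$, then $k$ is a local minimum with $u_k=0$. Then (11) gives $V(d_k)\le0$, which is false. So $\Delta\ge\lambda$ on the subtree of $i$. By (10), each unsaturated $j\succ i$ is a local minimum, and
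$$B_i>0,\quad j\succ i,\quad B_j<\bar B_j\quad\Longrightarrow\quad V(y_j)\le0. \tag{12}$$

For general costs, the schedules $u^\nu$ are equicontinuous by Lemma 3, so they converge uniformly. The hypotheses of (12) are strict inequalities, so if they hold for $B^*$, they hold for large $\nu$. Thus (12) holds for $u^*$, which is part 1 for $M=1$.

Now let $M$ be arbitrary and all $g_k=0$. Divide $\mathbb T$ into short slots, with the $2M$ turning instants interior to distinct slots. On each slot, freeze the loads at one instant, taking the turning instant if there is one. Averaging a schedule over slots increases neither cost nor capacity, so the optimal schedule is constant on slots. It maximizes $\sum_k\int\pi_ku_k'$ over the feasible set.

If $\pi_k$ rises from one slot to the next, then $b_k$ is at its maximum at their common endpoint. Otherwise, carrying slightly more energy across that endpoint would increase the sum. Similarly, $b_k$ is at its minimum if $\pi_k$ falls. So (7) holds for adjacent slots, and the prices are in phase by Lemma 3.

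The bound (6) is attained by charging in valley slots and discharging in peak slots, which gives (10). Linearity gives $\Delta_k-\Delta_{\hat k}=2w_kV(P_k)$, and hence (11). Then (12) follows as before.

As the slots shrink, these schedules converge to $u^*$ in $L^2$, because the optimal schedule is the projection of $d$ onto the feasible set in an equivalent Hilbert norm. Summing part 1 of Lemma 3 over consecutive slots gives the same bound for any two slots of a monotone arc. The schedules are therefore asymptotically equicontinuous and converge uniformly to a continuous limit. So (12) passes to the limit again.

### B. Approximate Monotonicity

**Lemma 5.** *For smooth costs and $M=1$, inequality (3) holds for all $j\succ i$ whenever $B_i>0$ and $i$ is a local maximum of $\Delta$.*

*Proof.* Let $\theta$ be the minimum in (3), which we may assume positive. We show that the descendants with too little storage would, taken together, have to move more energy than they can hold.

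*Step 1: pointwise bounds.* Put $e_k=d_k-y_k(t^{\max})$ and $\tilde e_k=d_k-y_k(t^{\min})$. Let $I_0=\{u_i>0\}$ and $J_0=\{u_i<0\}$. Apply (9) and part 2 of Lemma 3 to the pairs $(t,t^{\max})$ and $(t^{\min},t)$. The conclusion about $y_k$ gives
$$u_k^+\le e_k^+,\qquad u_k^-\le\tilde e_k^-\qquad\text{for all }k. \tag{13}$$
The conclusion about the flows to the children of $i$ gives
$$\sum_{k\succ i}u_k\ge\sum_{k\succ i}e_k\ \text{ on }I_0,\qquad\sum_{k\succ i}u_k\le\sum_{k\succ i}\tilde e_k\ \text{ on }J_0. \tag{14}$$

Let $q=e_i/\alpha_i$. By (11), $\tilde e_i\ge e_i$. So (13) shows that $q>0$ on $I_0$, that $q<0$ on $J_0$, and that
$$\int_{I_0}q\ge\theta,\qquad\int_{J_0}(-q)\ge\theta. \tag{15}$$
For $\sigma\in(0,\theta)$, define $a,a'>0$ by $\int(q-a)^+=\int(-q-a')^+=\sigma$, and set
$$I=I_0\cap\{q>a+\epsilon\},\qquad J=J_0\cap\{-q>a'+\epsilon\}.$$
Call $\sigma$ *good* if
$$\int_I(q-\epsilon/2)\ge\sigma\quad\text{and}\quad\int_J(-q-\epsilon/2)\ge\sigma. \tag{16}$$

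*Step 2: if $\sigma$ is good, then $S=\{k\succ i:B_k<\sigma\alpha_k\}$ is empty.* Take $k\succ i$ outside $S$, and $t\in I$. If $e_k(t)<0$, then $e_k/\alpha_k\le q-q(t)+\epsilon$ everywhere. By (13),
$$\frac{B_k}{\alpha_k}\le\int(q-q(t)+\epsilon)^+<\int(q-a)^+=\sigma,$$
a contradiction. So $e_k\ge0$ on $I$, and (13) gives $u_k\le e_k$ there. In the same way, $u_k\ge\tilde e_k$ on $J$. Subtracting, we find that (14) remains true on $I$ and $J$ with the sums restricted to $S$.

Suppose $S\neq\emptyset$, and let $e=\sum_Se_k/\sum_S\alpha_k$. Buses in $S$ are unsaturated, so $\tilde e_k\le e_k$ for them by (12). Hence
$$\sigma>\frac{\sum_SB_k}{\sum_S\alpha_k}\ge\max\Big\{\int_Ie,\ \int_J(-e)\Big\}.$$
Since $\operatorname{osc}(e-q)\le\epsilon$, either $e\ge q-\epsilon/2$ everywhere or $e\le q+\epsilon/2$ everywhere. Each alternative contradicts (16).

*Step 3: the values $\sigma$ that are not good have measure at most $5\epsilon T$.* Let $L(a)$ be the length of $\{q>a\}$. Then $\sigma=\int_a^\infty L$, so a set $A$ of levels corresponds to a set of values $\sigma$ of measure $\int_AL$.

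Let $\tau=\inf_{I_0}q$. If $q(t')>\tau+\epsilon$, then $q(t')-q(t)>\epsilon$ for some $t\in I_0$. All loads are then higher at $t'$ than at $t$, so $t'\in I_0$ by Lemma 3. Thus $I_0\supseteq\{q>\tau+\epsilon\}$. We bound the failures of the first inequality in (16) in three cases.

- If $a<\tau-\epsilon$, then $I=I_0$. By (15), failure requires $\sigma>\theta-\epsilon L(0)/2$. This contributes at most $\frac12\epsilon L(0)$.
- The levels with $\tau-\epsilon\le a<\tau$ or $a<3\epsilon/2$ contribute at most $\frac52\epsilon L(0)$.
- If $a\ge\max\{\tau,3\epsilon/2\}$, then $I=\{q>a+\epsilon\}$, and
$$\int_I(q-\epsilon/2)-\sigma=(a+\epsilon/2)L(a+\epsilon)-\int_a^{a+\epsilon}L\ \ge\ \epsilon\big(2L(a+\epsilon)-L(a)\big).$$
 Failure thus implies $L(a)\le2(L(a)-L(a+\epsilon))$. Integrating over $a>0$ bounds the contribution by $2\int_0^\epsilon L\le2\epsilon L(0)$.

The total is $5\epsilon|\{q>0\}|$. The same argument for $-q$ and $J_0$ gives $5\epsilon|\{q<0\}|$ for the second inequality, which proves Step 3.

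By Step 2, no $\sigma$ with $B_j/\alpha_j<\sigma<\theta$ is good. Hence $\theta-B_j/\alpha_j\le5\epsilon T$. ∎

Under the hypotheses of part 2, for large $\nu$ bus $i$ has storage and no saturated neighbor in the smoothed problem. By (10) it is a local maximum. Lemmas 5 and 1 give (3), and (3) reduces to (4) when there are no caps.

For the line network in part 3, it again suffices to treat smooth costs. If $j$ is saturated, (4) is immediate. Otherwise $\Delta_j\le\Delta_i$ by (10). Let $l$ maximize $\Delta$ over $1,\dots,j-1$, choosing $l=i$ if possible. Then $l$ is a local maximum. If $l\ne i$, then $l$ is saturated by (10). In both cases $B_l/\alpha_l\ge B_i/\alpha_i$, and Lemma 5 at $l$ gives (4). ∎

## APPENDIX C: PROOF OF THEOREM 2

Statement 2 clearly implies statement 3.

### A. Statement 1 Implies Statement 2

By Lemma 1 we may assume smooth costs. Let $\hat p$ consist of one positive excursion of $p$ and the next negative one. Viewed as a periodic function, it has one peak and mean zero. Solve (2) for the loads $\alpha_k\hat p+\beta_k$, with the same costs and budget. The resulting $B_k/\alpha_k$ are monotone by Theorem 1. By Lemmas 3 and 4, $u_k=U_k(\hat p)$ and $\pi_k=\Pi_k(\hat p)$ for nondecreasing functions $U_k$ and $\Pi_k$.

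We claim that $U_k(0)=0$. This is clear if $B_k=0$. Otherwise $k$ is a local maximum by (10), so $\tilde e_k\ge e_k$. Here $e_k=\alpha_k(\hat p-c)$ for a constant $c$, and (13) gives
$$B_k\le\min\Big\{\int e_k^+,\int e_k^-\Big\}\le\alpha_k\int\hat p^+,$$
with integrals over one period of $\hat p$. If $U_k(0)>0$, then $\Pi_k$ is constant for $z\ge0$ by (9). Lemma 3 gives $U_k(z)\ge U_k(0)+\alpha_kz$ there, so $B_k>\alpha_k\int\hat p^+$, a contradiction. The case $U_k(0)<0$ is symmetric.

Since $p$ is balanced, the schedule $U_k(p)$ discharges exactly $B_k$ on every positive excursion and charges exactly $B_k$ on every negative one. Its capacity is thus $B_k$. Its prices $\Pi_k(p)$ are in phase, and both $\Delta_k$ and $\int\pi_ku_k$ are multiplied by $M$. By Lemma 2 it is optimal for $p$.

### B. Statement 3 Implies Statement 1

Let $p$ be unbalanced. We construct an instance together with its optimal schedule.

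*Step 1: windows.* For $\theta>0$, define $h_m(\theta)$ by $\int(p-h_m)^+=\theta$, integrating between the two valleys next to peak $m$. Define $v_m(\theta)$ by $\int(v_m-p)^+=\theta$, integrating between the two peaks next to valley $m$. As $\theta$ grows from $0$, $h_m$ falls continuously from the peak value and $v_m$ rises continuously from the valley value. Let $\theta_0>0$ be the first value at which the levels of some adjacent peak and valley meet.

Suppose that on $(0,\theta_0)$ all $h_m$ agree and all $v_m$ agree. At $\theta_0$ they then share a value $z_0$, with $\int_{\mathbb T}(p-z_0)^+=M\theta_0=\int_{\mathbb T}(z_0-p)^+$. So $z_0=0$. Differentiating the inverses of $h_m$ and $v_m$ now shows that $p$ is balanced, a contradiction.

Negating loads and schedules preserves the problem in statement 3. So we may fix $\theta<\theta_0$ at which the $h_m$ are not all equal. Let $s=\max_mh_m$. The arcs $\{p>h_m\}$ around the peaks and $\{p<v_m\}$ around the valleys are disjoint, and we call them *windows*. We have $v_m<s$ for all $m$, and $p\le s$ outside the windows.

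*Step 2: the instance.* Choose $\eta\in(0,1)$ with
$$\eta V(p)<\sum_m(s-h_m). \tag{17}$$
For a large $N>1$, take loads $(N-\eta)p$, $\eta p$, $p$, costs $P^2/2$, and the limit $P_3\le s$. Put $\gamma=(N+\eta)/3$. We set $u_2=0$ and write $y=p-u_3$, so that
$$P_1=Np+y-u_1,\qquad P_2=\eta p+y,\qquad P_3=y.$$
Outside the windows, $u_1=u_3=0$. In each window, $y$ and $u_1$ are continuous functions of $z=p(t)$, chosen so that device 3 moves energy $\theta$ and device 1 moves a small energy $B_1>0$.

*(a) Valleys.* Let $y=z$ for $z\ge a$, and $y=\min\{s,a+\gamma(a-z)\}$ for $z<a$. The energy charged is $0$ at $a=p(t_m^{\min})$ and at least $\theta$ at $a=v_m$. Choose $a$ in between so that it equals $\theta$.

For large $N$, we have $y=s$ near the valley. Otherwise $a-p(t_m^{\min})\le\operatorname{osc}(p)/\gamma$, so the charging time would tend to zero while the rate stays at most $\operatorname{osc}p$. Fix such an $N$. Let $u_1=-N(a'-z)^+$, with $a'$ chosen to charge $B_1$. For small $B_1$, we have $y=s$ wherever $u_1\ne0$.

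*(b) Peaks with $h_m=s$.* Let $y=s$ and $u_1=N(z-a')^+$, with $a'>s$ chosen to discharge $B_1$.

*(c) Peaks with $h_m<s$.* Let $u_1=(N-\eta/2)(z-a')^+$, with $a'>h_m$ chosen to discharge $B_1$. For $a\in[h_m,a']$, let $y=\min\{z,s\}$ for $z\le a$. Continue $y$ with slope $-\gamma$ on $[a,a']$ and with slope $-\eta/2$ above $a'$.

At $a=h_m$, device 3 discharges at least $\theta$. At $a=a'$, it discharges at most the integral over the window of $(p-s)^++(1+\eta/2)(p-a')^+$, which is below $\theta$ for small $B_1$. Choose $a$ so that it discharges exactly $\theta$. Wherever $u_3>0$ we have $y\ge y(t_m^{\max})$, so $u_3\le(p-y(t_m^{\max}))^+$. By the definition of $h_m$, this forces $y(t_m^{\max})\le h_m$.

The resulting schedule has capacities $(B_1,0,\theta)$ and satisfies $y\le s$. We take $B_{\rm tot}=B_1+\theta$. Moreover,
$$V(y)\le\sum_m(h_m-s)<0. \tag{18}$$

*Step 3: prices.* Let $\pi_1=P_1$, $\pi_2=P_1+P_2$ and $\pi^\circ=\pi_2+y$. Their slopes with respect to $z$ are as follows.

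| Regime | $y$ | $\pi_1$ | $\pi_2$ | $\pi^\circ$ |
|---|---|---|---|---|
| $u_1=u_3=0$ | $1$ | $N+1$ | $3\gamma+2$ | $3\gamma+3$ |
| $u_1=0,\ y=s$ | $0$ | $N$ | $3\gamma$ | $3\gamma$ |
| $u_1\ne0,\ y=s$ | $0$ | $0$ | $\eta$ | $\eta$ |
| $u_1=0\ne u_3,\ y<s$ | $-\gamma$ | $N-\gamma$ | $\gamma$ | $0$ |
| $u_1\ne0,\ y<s$ | $-\eta/2$ | $0$ | $\eta/2$ | $0$ |

So all three are in phase. On each maximal arc where $u_3\ne0$, let $\pi_3$ be the supremum of $\pi^\circ$ over that arc. Elsewhere let $\pi_3=\pi^\circ$. Then $\pi_3$ is in phase.

Within each such arc, the part where $y<s$ has the largest values of $z$, and $\pi^\circ$ is constant there. Hence $\pi_3-\pi^\circ$ is nonnegative, and it vanishes at the peaks and wherever $y<s$. Thus $\pi_3$ is a valid price for the limit $P_3\le s$. By (17) and (18),
$$V(\pi_3)\le V(\pi^\circ)<V(\pi_2)=V(\pi_1)+\eta V(p)+V(y)<V(\pi_1).$$
Now raise $\pi_3$ by a constant on one window of type (b), so that $V(\pi_3)=V(\pi_1)$. It remains in phase, and it remains a valid price because $y=s$ there.

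We have $\Delta_1=\Delta_3>\Delta_2$. Each device operates only while its price equals the value at the extremum of the current window, so $\int\pi_ku_k=B_k\Delta_k$. Lemma 2 gives $B^*=(B_1,0,\theta)$.

Finally, add a large constant $\beta$ to $d_3$ and impose $|P_3|\le s+\beta$. The cost changes by a constant, the upper limit is equivalent to the old one, and our schedule satisfies the lower limit. So statement 3 fails. ∎

## APPENDIX D: PROOF OF THEOREM 3

*Discretization.* Let $F^*$ be the value of (5). Replace the line limit by a penalty, so that the integrand becomes
$$f^\nu(x,P)=w(x)P^2+\nu\big((|P|-\bar P(x))^+\big)^2.$$
Cut the segments into short cells $C_k$, and treat each cell as a bus whose parent is the preceding cell. Define $d_k$, $\alpha_k$ and $f_k$ by integrating $d$, $\alpha$ and $f^\nu$ over $C_k$. This is an instance of (2) with smooth costs, no caps, $M=1$ and mismatch at most $\epsilon$.

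Take any feasible point of (5) with finite cost, and mollify $b$ in time. This preserves $0\le b\le B$, changes $P$ arbitrarily little in $L^2$, and bounds $|\partial_tb|$ by a multiple of $B$. Integrating $b$ over the cells gives a feasible discrete schedule. Its flows, viewed as step functions of $x$, converge uniformly to the mollified flow as the mesh shrinks.

For fixed $\nu$, the penalized cost is continuous on $L^2$. We can therefore choose for each $\nu$ a mesh of size at most $1/\nu$ whose discrete optimal value is at most $F^*+1/\nu$.

*Existence and part 2.* In the discrete optimum, (10) and (11) give $V(y_k)\ge0$ at storage buses. Hence $|u_k|\le V(u_k)\le V(d_k)$ for all $k$. On $C_k$ set
$$b^\nu(x,t)=\frac{\alpha(x)}{\alpha_k}b_k(t),\qquad B^\nu(x)=\frac{\alpha(x)}{\alpha_k}B_k,$$
where $0\le b_k\le B_k$. The functions $b^\nu$, $\partial_tb^\nu$ and $B^\nu$ are uniformly bounded. Along a subsequence they converge weak-star to $b^*$, $\partial_tb^*$ and $B^*$, and the step flows converge weakly to the flow of $b^*$.

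The storage constraints pass to the limit. By weak lower semicontinuity, the limit has penalized cost at most $F^*$ for every fixed penalty weight. So it satisfies the line limits and is optimal. Integrating (4) over products $A\times A'$ of measurable sets with $A$ upstream of $A'$, and passing to the limit, proves part 2.

*Uniqueness.* Strict convexity determines $P$, and hence determines $b^*$ up to a function of $x$. Every optimal capacity is therefore at least $B^\circ(x)=\operatorname{osc}b^*(x,\cdot)$. The flattened flow is the time average of $P$, so it respects the limits. It has strictly smaller cost, because $B_{\rm tot}<B_{\sf m}$ prevents $P$ from being flat. If $\int_{\mathcal N}B^\circ<B_{\rm tot}$, a small step towards flattening would improve the optimum. Hence every optimal capacity equals $B^\circ$ almost everywhere.

*Part 3.* Here $d=\alpha p+\beta$. Part 2 gives a threshold $\xi_\ell\in[0,\ell]$, and it remains to exclude $\xi_\ell=0$.

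Suppose $\xi_\ell=0$, and fix $x>0$ inside the first segment. For large $\nu$, some cell in $[0,x]$ has storage, and all cells downstream of it have $V(y_k)\le0$ by (12). The flow $P_1$ into the first cell is an increasing function of $\pi_1$, so it is in phase. Therefore
$$\operatorname{osc}P_1=\sum_kV(y_k)\le V(p)\int_{[0,x]}\alpha .$$
Since $x$ is arbitrary, the limiting flow at the root is constant in time. Thus $\partial_t\int_{\mathcal N}b^*=-p\int_{\mathcal N}\alpha$. This requires $\int_{\mathcal N}B^*\ge B_{\sf m}$, a contradiction. ∎
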